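# When Is a Larger Moving Set Easier to Follow? A Comparison Theorem for Bi-level Sweeping Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** In bi-level sweeping control with a truncated normal cone, a leader translates a convex body, and a follower stays inside by combining its own control with a wall reaction of size at most $M$. We ask whether more room can only help. In dimension $n\ge2$, for a follower whose own velocity ranges over a fixed compact convex set containing the origin, we find all pairs of bodies such that the second is never worse than the first. The answer is the same for effort, for feasibility, and for minimum time along prescribed routes: the second body must arise from the first by dilating orthogonal factors that are non-obtuse simplices. In particular, a larger ball can be worse. For balls, and a follower with speed bound $a$, the supremum of the ratio of minimum times over all routes and speed limits is exactly $1+M/(a+M)$. Moreover, if the leader may exceed the speed $a+M$, the radii for which one path can be followed forever may form any closed set bounded away from zero.

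*Keywords:* Sweeping process, Bi-level optimization, Truncated normal cone, Comparison theorem, Play operator.

## 1. INTRODUCTION

This article studies how the bi-level sweeping control problem of Khalil and Lobo Pereira (2019, 2020) depends on its moving set. In their crowd model, that set is a ball of fixed radius which confines a group on its way to an exit. It is natural to expect that a roomier set is easier to stay in, and can therefore be moved faster. We determine when this is true.

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. A *path* is a Lipschitz arc $y:[0,T]\to\mathbb R^n$. The low level problem is

$$
\begin{aligned}
(P(K,y))\quad&\text{Minimize }\int_0^T|u(t)|^2dt\\
\text{subject to }\ &\dot x=f(x,u)-\xi,\quad u\in U,\quad \xi\in N^M_K(x-y)\quad\text{a.e.},\\
&x(t)\in K+y(t)\quad\forall t\in[0,T].
\end{aligned}
$$

Here $N_K^M(z)=N_K(z)\cap MB$ is the truncated normal cone, $B$ is the closed unit ball, and $x(0)$ is chosen by the follower. A feasible process is called a *$K$-follower* of $y$, and $y$ is *$K$-feasible* if it has one. The value of the problem is $\varphi_K(y)\in[0,\infty]$.

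At the high level we prescribe the route, in place of the room and the exit, so that different bodies face the same task. A *route* is a curve $\gamma:[0,\ell]\to\mathbb R^n$, $\ell>0$, parametrized by arc length. Given a speed limit $\bar v>0$, let $T_K(\gamma,\bar v)$ be the value of

$$
\begin{aligned}
(P_H(K,\gamma,\bar v))\quad&\text{Minimize }T\\
\text{subject to }\ &s(0)=0,\quad s(T)=\ell,\quad 0\le\dot s\le\bar v,\\
&P(K,\gamma\circ s)\text{ has a solution}.
\end{aligned}
$$

The question owes its content to the truncation. If $M=0$, then $K\subset L$ trivially gives $\varphi_L\le\varphi_K$. If the cone is not truncated, the wall alone can do all the work. In between, a larger set relaxes the constraint but also moves the helping wall away.

Earlier work on this model concerns existence and necessary conditions for given moving sets; see also Lobo Pereira and Khalil (2021) and Cao et al. (2021). The closest comparison results we know concern untruncated reflection. Burdzy et al. (2009, Proposition 3.3) show that enlarging an interval decreases the accumulated reaction. For the scalar play operator there is also Brokate's composition identity, see Krejčí (1996). Kella and Whitt (1996) and Ramasubramanian (2000) prove comparison theorems in an orthant when the reflection matrix has nonpositive off-diagonal entries. The sufficiency part of our classification rests on the same sign mechanism. Non-obtuse polyhedra also appear, for other properties of the play, in Krejčí and Recupero (2014) and Brokate and Christof (2025).

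Our contribution is the converse, for arbitrary pairs of convex bodies and against followers who know the whole path in advance, together with two sharp results for balls. As a by-product we find all cases in which Brokate's identity holds for the vector play of a convex body.

Section 2 states the results, Section 3 proves them, and Section 4 records what is left open.

*Notation.* The support function of a compact convex set $K$ is $h_K$, and $F_K(m)=\{z\in K:\langle z,m\rangle=h_K(m)\}$. A boundary point $p$ of a body is *regular* if it has a single outer unit normal $\nu(p)$. We write $z=x-y$ for the relative position of a $K$-follower. The relative position and the reaction of an $L$-follower are $Z$ and $\xi'$.

## 2. MAIN THEOREMS

We use the following assumptions.

- **H1** $n\ge2$, $0<M<\infty$, and $K,L\subset\mathbb R^n$ are convex bodies.
- **H2** $f(x,u)=u$, and $U\subset\mathbb R^n$ is compact and convex, with $0\in U$.
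- **H3** (for the results on balls) $U=aB$ with $a\ge0$. We put $c=a+M$.

A simplex is *non-obtuse* if the outer normals of distinct facets have nonpositive inner products. Segments are included.

**Definition 2.1.** We write $K\preceq L$ if there is an orthogonal decomposition $\mathbb R^n=W_0\oplus\dots\oplus W_k$ such that, up to translations,

$$K=K_0\times S_1\times\dots\times S_k,\qquad L=K_0\times t_1S_1\times\dots\times t_kS_k .$$

Here $K_0$ is a convex body in $W_0$, $S_i$ is a non-obtuse simplex in $W_i$, and $t_i\ge1$. We allow $k=0$ and $W_0=\{0\}$.

**Theorem 2.2.** Under H1–H2, the following are equivalent.

1. Effort: $\varphi_L(y)\le\varphi_K(y)$ for every path $y$.
2. Feasibility: every $K$-feasible path is $L$-feasible.
3. Time: $T_L(\gamma,\bar v)\le T_K(\gamma,\bar v)$ for all $\gamma$ and $\bar v$.
4. Geometry: $K\preceq L$.

If they fail, then for all $\bar v>M$ and $E>0$ there is a path with $|\dot y|\le\bar v$, $\varphi_K(y)=0$ and $\varphi_L(y)\in(E,\infty]$.

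Thus dilating $K$ by a factor $t>1$ is always harmless exactly when $K$ is an orthogonal product of non-obtuse simplices. In the plane, these are the rectangles and the non-obtuse triangles. If $K$ is smooth or strictly convex, every body other than a translate of $K$, however large, is slower on some route for some speed limit.

For balls we can say how much is lost, and for which radii.

**Theorem 2.3.** Under H1–H3, for all $0<r<R$,

$$\sup_{\gamma,\bar v}\ \frac{T_{RB}(\gamma,\bar v)}{T_{rB}(\gamma,\bar v)}=1+\frac{M}{a+M}.$$

For a path $y$ on $[0,\infty)$, let $\mathcal R(y)$ be the set of $r>0$ such that $y$ has an $rB$-follower on $[0,\infty)$.

**Theorem 2.4.** Assume H1–H3 and consider the paths on $[0,\infty)$ with $|\dot y|\le\bar v$. If $\bar v\le a+M$, then always $\mathcal R(y)=(0,\infty)$. If $\bar v>a+M$, the sets $\mathcal R(y)$ are exactly $(0,\infty)$ and the closed subsets of $\mathbb R$ contained in $(0,\infty)$.

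Theorem 2.2 has two further consequences. For a compact convex set $D\ni0$ and a Lipschitz input $\omega$ with $\omega(0)=0$, the *play* is $\mathfrak p_D[\omega]=\omega-z$, where $\dot z\in\dot\omega-N_D(z)$ and $z(0)=0$.

**Corollary 2.5.** Let $n\ge2$, let $K\ni0$ be a convex body, and let $D\ni0$ be compact and convex. Then $\mathfrak p_{K+D}=\mathfrak p_D\circ\mathfrak p_K$ if and only if $K\preceq K+D$.

**Corollary 2.6.** Assume H1 and $K\not\preceq L$. Instead of H2, let $f$ be continuous and $U$ compact, and let the sets $f(x,U)$ be convex and contain $\delta B$ for some $\delta>0$. Then, for every sufficiently small $\varepsilon>0$, some path is $\varepsilon K$-feasible but not $\varepsilon L$-feasible.

## 3. PROOFS OF THE MAIN THEOREMS

After some preliminaries, we prove Theorem 2.2 in four steps. The first compares the wall reactions when $K\preceq L$. The second reduces $K\preceq L$ to a condition on the ways in which $K$ fits into $L$. The third derives that condition from statement 3, by shaking the set so that the $K$-follower sweeps the whole boundary. The fourth treats slow leaders. We then prove the results on balls and the corollaries.

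### 3.1 Preliminaries

By Moreau (1977), for a closed convex set $K$, a bounded measurable $w$ and an initial point in $K$, the process

$$\dot z=w-\xi,\qquad z\in K,\qquad \xi\in N_K(z)\tag{1}$$

has a unique Lipschitz solution. Every Lipschitz arc in $K$ satisfies $\dot z\perp N_K(z)$ a.e., so $|\xi|\le|w|$. Followers are the solutions with $w=u-\dot y$ and $|\xi|\le M$. In particular $\varphi_K(y)=0$ whenever $|\dot y|\le M$, so the threshold $\bar v>M$ in Theorem 2.2 is sharp.

We use three facts about a convex body $K$; see Rockafellar (1970, Theorems 18.8, 25.5 and 25.6, the last two applied to a gauge).

- $K$ is the intersection of its supporting half-spaces at regular points.
- Regular points are dense in $\partial K$.
- For $p\in\partial K$, the convex cone $N_K(p)$ is generated by the limits of $\nu(p_j)$ along regular points $p_j\to p$.

Let $\mathcal N$ be the set of unit normals of $K$ at regular points. Put $h=h_L-h_K$ and

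$$C=\{d:K+d\subset L\}=\{d:\langle d,m\rangle\le h(m)\ \ \forall m\}.$$

Call $m$ *tight* at $d\in C$ if $\langle d,m\rangle=h(m)$. For $z\in K$ and $d\in C$,

$$N_L(z+d)=\{m\in N_K(z):m\text{ is tight at }d\}.\tag{2}$$

For a unit vector $g$, let $\sigma_K(z,g)=\max\{\langle\xi,g\rangle:\xi\in N_K^M(z)\}$, extended by zero for $z\notin K$. This function of $z$ is upper semicontinuous, takes values in $[0,M]$, and equals $M$ exactly on $F_K(g)$. Its restriction to $\partial K$ is continuous at regular points.

**Proposition 1.** Let $K_j\to K$ in the Hausdorff metric, let $y_j\to y$ uniformly on $[0,T]$, and let $\varepsilon_j\downarrow0$. Let $(x_j,u_j)$ be $K_j$-followers of $y_j$ for the data $U+\varepsilon_jB$ and $M+\varepsilon_j$. Along a subsequence, $x_j\to x$ uniformly and $u_j\rightharpoonup u$ in $L^2$, where $(x,u)$ is a $K$-follower of $y$ for the data $U,M$.

*Proof.* Extract a subsequence along which also $\xi_j\rightharpoonup\xi$. All the constraints except $\xi\in N_K(z)$ pass directly to the limit. Since $\int(h_{K_j}(\xi_j)-\langle\xi_j,z_j\rangle)dt=0$, weak lower semicontinuity gives $\int(h_K(\xi)-\langle\xi,z\rangle)dt\le0$. The integrand is nonnegative, so $\xi\in N_K(z)$ a.e. ∎

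Hence $\varphi_K(y)$ is attained when it is finite. The value $T_K$ is finite, because slow paths are feasible. It too is attained, because a minimizing sequence can be extended by rest to a common interval.

**Proposition 2.** Let $|m|=1$, $a\ge0$, and $\dot y=-(a+M)m$ on $[0,T]$. As $T\to\infty$, $\operatorname{dist}(z(T),F_K(m))\to0$ uniformly over all $K$-followers with $|u|\le a$.

*Proof.* We have $\langle\dot z,m\rangle\ge M-\sigma_K(z,m)\ge0$. On the compact set $\{z\in K:\langle z,m\rangle\le h_K(m)-\varepsilon\}$, the middle term has a positive lower bound. That set is therefore left for good within a time independent of the follower. ∎

### 3.2 Comparison of the Reactions

**Proposition 3.** Let $K\preceq L$ and $K\subset L$. Let $(z,\xi)$ and $(Z,\xi')$ solve (1) in $K$ and in $L$, with the same $w$ and the same initial point. Then $d=Z-z$ stays in $C$, and a.e. $\xi'\in N_C(d)$ and $|\xi'|\le|\xi|$.

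*Proof.* Let $W=W_0^\perp$, and let $\nu_i$ run over the facet normals of all the simplices. Then $\langle\nu_i,\nu_j\rangle\le0$ for $i\ne j$, and

$$C=\{d\in W:\langle d,\nu_i\rangle\le h(\nu_i)\ \ \forall i\}.$$

The $W_0$-components of $z$ and $Z$ solve the same process, so $d\in W$. Let $q$ be the projection of $d$ onto $C$. Then $d-q=\sum_{i\in I}\alpha_i\nu_i$, where $\alpha_i\ge0$ and $I$ indexes the normals tight at $q$. We have

$$\tfrac12\tfrac{d}{dt}\operatorname{dist}(d,C)^2=\langle d-q,\xi\rangle-\langle Z-(z+q),\xi'\rangle .$$

The last inner product is nonnegative because $z+q\in L$.

The $W$-component of $\xi$ is a nonnegative combination of normals $\nu_j\in N_K(z)$. For each of these, $\langle d,\nu_j\rangle\le h(\nu_j)$, since $Z\in L$. If $j\in I$, this gives $\langle d-q,\nu_j\rangle\le0$. If $j\notin I$, the same inequality follows from $\langle\nu_i,\nu_j\rangle\le0$. So the distance does not increase, and $d\in C$.

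The inclusion $z+C\subset L$ now gives $\xi'\in N_C(d)$, and (2) gives $\xi'\in N_K(z)$. Thus $\xi'$ is a.e. orthogonal to both $\dot Z$ and $\dot z$, hence to their difference $\xi-\xi'$. It follows that $|\xi'|\le|\xi|$. ∎

Translating $L$ does not change $\varphi_L$. So, if $K\preceq L$, every control that is feasible for $K$ is feasible for $L$. This proves 4 ⇒ 1, and 1 ⇒ 2 ⇒ 3 are immediate.

### 3.3 A Geometric Criterion

**Proposition 4.** The following condition implies $K\preceq L$.

**(G)** For every unit vector $m$ there is $d\in C$ at which $m$, and every $\nu\in\mathcal N$ with $\langle\nu,m\rangle>0$, are tight.

*Proof.* By (G), $h_C=h$, that is, $L=K+C$. We first show that

$$F_C(m)\subset F_C(\nu)\quad\text{whenever }\nu\in\mathcal N\text{ and }\langle\nu,m\rangle>0.\tag{3}$$

For small $\varepsilon>0$, the vector $m'=m-\varepsilon\nu$ still satisfies $\langle\nu,m'\rangle>0$. By (G), $m'$ and $\nu$ are tight at a common point, so $h_C(m)=h_C(m')+\varepsilon h_C(\nu)$. This gives (3).

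Translate $L$ so that $0\in C$, and let $W=\operatorname{span}C$. If $W=\{0\}$ we are done. Suppose that $\nu\in\mathcal N\setminus W$, and apply (3) with $m$ the component of $\nu$ in $W^\perp$. We get $C\subset F_C(\nu)$, so $\nu\in W^\perp$. Hence $\mathcal N\subset W\cup W^\perp$. Therefore $K=K_0\times P$, where $K_0\subset W^\perp$ and $P\subset W$ is cut out by half-spaces with normals in $\mathcal N_1=\mathcal N\cap W$.

Let $\mathcal N_2$ be the set of unit normals at regular points of $C$, viewed as a body in $W$. By (3), if $\nu\in\mathcal N_1$, $m\in\mathcal N_2$ and $\langle\nu,m\rangle>0$, then $\nu=m$. Since $P$ and $C$ are bounded, each nonzero vector of $W$ has positive inner product with some member of $\mathcal N_1$ and with some member of $\mathcal N_2$. Hence $\mathcal N_1=\mathcal N_2$, and distinct members have nonpositive inner products. In particular this set is finite.

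The rest is the classical decomposition of Coxeter (1934). The normals positively span $W$, so they can be rescaled by positive factors to vectors $\nu_i$ with $\sum\nu_i=0$. Then

$$\Big|\sum_i\alpha_i\nu_i\Big|^2=-\tfrac12\sum_{i,j}\langle\nu_i,\nu_j\rangle(\alpha_i-\alpha_j)^2 .$$

Join $i$ and $j$ when $\langle\nu_i,\nu_j\rangle<0$. The components of this graph span mutually orthogonal subspaces. Within each component, the only linear relation, up to a factor, is that the vectors sum to zero. So each component is the set of facet normals of a non-obtuse simplex. Both $P$ and $C$ are products of simplices with these normals. Simplices with the same normals are positively homothetic, so $K\preceq K+C=L$. ∎

### 3.4 Shaking the Moving Set

Let $\mu$ be a probability measure carried by the regular points of $\partial K$. For a unit vector $g$, put

$$\Delta_g(d)=\int\big(\sigma_K(z,g)-\sigma_L(z+d,g)\big)\,\mu(dz).$$

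This is the mean push in direction $-g$ that is lost by using $L$ at offset $d$. By Fatou's lemma, $\Delta_g$ is lower semicontinuous. By (2), its integrand is nonnegative when $d\in C$.

**Proposition 5.** Let $g(t)$ be a unit vector that is constant for $t<0$ and for $t\ge0$. There are paths $y_j$ on $\mathbb R$, each of constant speed, and $K$-followers with $z_j\in\partial K$, such that:

(i) $u_j$ minimizes $\langle\cdot,g(t)\rangle$ on $U$, and $\langle\xi_j,g(t)\rangle=\sigma_K(z_j,g(t))$.

(ii) $\int_I\psi(z_j)dt\to|I|\int\psi\,d\mu$ for every bounded interval $I$ and every continuous $\psi$.

(iii) On a compact interval $I$, let $\tau_j\to\tau$ and $d_j\to d$ uniformly, with $\tau_j$ nondecreasing and 1-Lipschitz and $d_j$ continuous. Put $\tilde z_j=z_j\circ\tau_j$. Then, for every unit vector $e$,

$$\liminf_j\int_I\big(\sigma_K(\tilde z_j,e)-\sigma_L(\tilde z_j+d_j,e)\big)\dot\tau_j\,dt\ \ge\ \int_I\Delta_e(d)\,\dot\tau\,dt .$$

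*Proof.* Since $n\ge2$, any two points of $\partial K$ are joined by a rectifiable arc in $\partial K$: take a plane section through them and an interior point. Approximate $\mu$ by a finitely supported measure, and join its atoms by a closed curve in $\partial K$. At each atom insert many round trips along a very short arc, with total length nearly proportional to the mass of the atom. We obtain closed curves $\Gamma_j\subset\partial K$, parametrized periodically by arc length, whose normalized length measures converge weakly to $\mu$.

Let $u(g)$ minimize $\langle\cdot,g\rangle$ on $U$. Let $\xi(z,g)$ be the projection of $g$ onto $N_K(z)$, rescaled to length $M$ if it is nonzero. It is Borel in $z$ and attains $\sigma_K(z,g)$. Put $b=M+\max_U|u|$. For $\bar v_j>b$ and a.e. $s$, the equation

$$|u(g)-\xi(\Gamma_j(s),g)-\omega\,\Gamma_j'(s)|=\bar v_j$$

has exactly one positive root $\omega$, and $|\omega-\bar v_j|\le b$. On each half-line define $s_j(t)$ by inverting $t=\int_0^sds/\omega$. Set

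$$z_j=\Gamma_j\circ s_j,\qquad u_j=u(g),\qquad \xi_j=\xi(z_j,g),\qquad \dot y_j=u_j-\xi_j-\dot z_j .$$

Then $|\dot y_j|=\bar v_j$, and (i) holds. Let $\bar v_j\to\infty$ so fast that the duration of one lap tends to zero. Since $\omega/\bar v_j\to1$ uniformly, (ii) follows.

For (iii), split $I$ into short intervals on which $d$ is nearly constant, change variables, and apply (ii). This shows that the images of $\dot\tau_j\,dt$ under $(\tilde z_j,d_j)$ converge weakly on $\partial K\times\mathbb R^n$ to $\int_I(\mu\otimes\delta_{d(t)})\dot\tau\,dt$. On that space, $\sigma_K(z,e)$ is continuous almost everywhere for the limit measure, and $\sigma_L(z+d,e)$ is upper semicontinuous. Both are bounded, so the portmanteau theorem gives (iii). ∎

*Proof of 3 ⇒ 4.* A path of constant speed $\bar v$ along a route of length $\ell$ is $K$-feasible exactly when $T_K=\ell/\bar v$. So statement 3 implies that every $K$-feasible path of constant speed is $L$-feasible. We verify (G).

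Take $\mu=\sum_{i\ge1}2^{-i}\delta_{p_i}$, with $(p_i)$ a dense sequence of regular points. The normals $\nu(p_i)$ are dense in $\mathcal N$. By (2) and the continuity of $h$,

$$d\in C,\ \Delta_g(d)=0\ \Longrightarrow\ \text{every }\nu\in\overline{\mathcal N}\text{ with }\langle\nu,g\rangle>0\text{ is tight at }d.\tag{4}$$

Fix a unit vector $m$ and a point $p\in F_K(m)$. Since $K$ has interior points, the convex hull of the unit vectors of $N_K(p)$ omits the origin. Normalize its point of least norm to a unit vector $e$. Then $e\in N_K(p)$, and $\langle\nu,e\rangle>0$ for every unit $\nu\in N_K(p)$. This cone is generated by members of $\overline{\mathcal N}$, so (4) and (2) give

$$d\in C,\ \Delta_e(d)=0\ \Longrightarrow\ N_L(p+d)=N_K(p).\tag{5}$$

In that case both $e$ and $m$ are tight at $d$.

Apply Proposition 5 with $g=e$ for $t<0$ and $g=m$ for $t\ge0$. The path $y_j$ has an $L$-follower on $[-j,1]$. The offsets $d_j=Z_j-z_j$ are uniformly bounded. They are also uniformly Lipschitz, because $\dot y_j$ cancels in their derivative. By (i),

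$$\langle\dot d_j,g\rangle\ge\sigma_K(z_j,g)-\sigma_L(z_j+d_j,g).$$

A subsequence converges locally uniformly to an arc $d$ on $(-\infty,1]$. Since $\mu$ has full support in $\partial K$, (ii) gives $\partial K+d(t)\subset L$. Thus $d(t)\in C$ for all $t$. By (iii) with $\tau_j(t)=t$, we have a.e.

$$\langle\dot d,e\rangle\ge\Delta_e(d)\ge0\ \ (t<0),\qquad \langle\dot d,m\rangle\ge\Delta_m(d)\ge0\ \ (0<t<1).\tag{6}$$

As $d$ is bounded, $\int_{-\infty}^0\Delta_e(d)dt<\infty$. Hence $d(t)$ has a cluster point $d^*$, as $t\to-\infty$, with $\Delta_e(d^*)=0$. By (5), $\langle d^*,e\rangle=h(e)$. The function $\langle d(t),e\rangle$ is nondecreasing and at most $h(e)$, so it is constant for $t\le0$.

Now (6) and lower semicontinuity give $\Delta_e(d(0))=0$. By (5), $m$ is tight at $d(0)$. So $\langle d(t),m\rangle$ cannot increase on $[0,1]$, and the same reasoning gives $\Delta_m(d(0))=0$. By (4), the point $d(0)$ satisfies (G) for $m$. ∎

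### 3.5 Slow Leaders

We prove the last assertion of Theorem 2.2. Fix $\bar v>M$. In this subsection all paths have speed at most $\bar v$. Suppose that $\varphi_K(y)=0$ always implies $\varphi_L(y)=0$. We show that (G) holds.

Call a path *free from $z$* if it has a follower with $u=0$ that starts at relative position $z$. Call $(z,Z)\in K\times L$ *good* if every path that is free from $z$ in $K$ is free from $Z$ in $L$. By concatenation and uniqueness in (1), a good pair remains good along any path that is free from $z$.

If $(z,Z)$ is good and $z$ is interior, then $Z$ is interior. Otherwise take a unit $\nu\in N_L(Z)$ and set $\dot y=-\bar v\nu$ for a short time. This path is free from $z$, whereas $\langle\dot Z,\nu\rangle\ge\bar v-M>0$ drives $Z$ out of $L$.

The leader can move $z$ to any $z'\in K$ with zero reaction, along a broken line whose intermediate points are interior. Meanwhile $Z$ is interior too, so $d=Z-z$ does not change. Thus

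$$(z,z+d)\text{ good}\ \Longrightarrow\ d\in C\text{ and }(z',z'+d)\text{ is good for all }z'\in K.\tag{7}$$

Let $m$ be a unit vector such that $F_L(m)$ is a single point $p_L$, and let $p\in F_K(m)$. Precede any path that is free from $p$ by a long run with $\dot y=-Mm$. The $K$-follower stays at $p$ during the run, so the combined path has an $L$-follower with $u=0$. Let the length of the run tend to infinity. Propositions 2 and 1 show that the original path is free from $p_L$. So $(p,p_L)$ is good, $d=p_L-p$ lies in $C$, and $m$ is tight at $d$.

Suppose that some $\nu=\nu(p')\in\mathcal N$ with $\langle\nu,m\rangle>0$ is not tight at $d$. By (2), $p'+d$ is interior to $L$. A short run with $\dot y=-M\nu$ takes the good pair $(p',p'+d)$ to $(p',p'+d+\varepsilon\nu)$. By (7), $d+\varepsilon\nu\in C$, which contradicts the tightness of $m$.

So (G) holds for these $m$. They are dense in the sphere, since $h_L$ is differentiable almost everywhere. By compactness of $C$, (G) holds for all $m$.

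Consequently, if $K\not\preceq L$, some path has $\varphi_K(y)=0<\varphi_L(y)$. Append a straight leg that returns $z$ to its initial value with zero reaction, and repeat the whole motion $N$ times. The effort for $K$ remains zero, while the effort for $L$ is at least $N\varphi_L(y)$. This completes the proof of Theorem 2.2. ∎

### 3.6 The Price in Time of a Larger Ball

Let $K=rB$ and $L=RB$, and let $\Lambda$ be the supremum in Theorem 2.3.

*Upper bound.* Take a $K$-follower of a path on $[0,T]$. Solve (1) in $L$ with the same $w$ and the same initial point. Then

$$\tfrac12\tfrac{d}{dt}|Z-z|^2=\langle Z-z,\xi-\xi'\rangle\le(R-r)(|\xi|-|\xi'|),$$

so $\int|\xi'|\,dt\le\int|\xi|\,dt\le MT$.

Slow the clock by setting $dt'=\chi\,dt$, where $\chi=1+|\xi'|/c$. In the new time, the point $y+Z$ has velocity

$$\frac{u-\xi'}{\chi}=\frac{u-a\xi'/c}{\chi}-\frac{M\xi'}{c\chi}.$$

The first term on the right lies in $aB$, and the second lies in $N_L^M(Z)$. So the slowed path is $L$-feasible. It has the same route, respects the speed limit, and lasts at most $(1+M/c)T$. Hence $\Lambda\le1+M/c$.

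*Lower bound.* Fix $T,\varepsilon>0$ and a unit vector $g$. Let $\mu$ be normalized surface measure on a cap of $\partial K$ around $rg$, so small that $\sigma_K(\cdot,g)\ge M-\varepsilon$ on it. Spheres of different radii meet in a set of surface measure zero. Therefore $\Delta_g(d)\ge M-\varepsilon$ for every $d\in\mathbb R^n$.

Take the paths $y_j$ of Proposition 5 for this constant $g$, restricted to $[0,T]$. With speed limit $\bar v_j$, the route of $y_j$ has $T_K=T$, and so $T_L\le\Lambda T$. After adding rest at the end, we obtain nondecreasing 1-Lipschitz surjections $\tau_j:[0,\Lambda T]\to[0,T]$ such that $y_j\circ\tau_j$ has an $L$-follower.

The offsets $d_j=Z_j-\tilde z_j$ are uniformly Lipschitz and satisfy $|d_j|\le R+r$. Moreover,

$$
\begin{aligned}
\langle\dot d_j,g\rangle&\ge-a-\sigma_L(Z_j,g)+\dot\tau_j\big(a+\sigma_K(\tilde z_j,g)\big)\\
&\ge\dot\tau_j\big(\sigma_K(\tilde z_j,g)-\sigma_L(\tilde z_j+d_j,g)\big)-c(1-\dot\tau_j).
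\end{aligned}
$$

Integrate, pass to uniformly convergent subsequences of $\tau_j$ and $d_j$, and apply (iii). We get

$$2(R+r)\ge(M-\varepsilon)T-c(\Lambda-1)T .$$

Letting $T\to\infty$ and then $\varepsilon\to0$ gives $\Lambda\ge1+M/c$. This proves Theorem 2.3. ∎

### 3.7 Prescribing the Feasible Radii

If $|\dot y|\le c$, the control $u=(a/c)\dot y$ gives $|u-\dot y|\le M$, so every radius is feasible. In general, $\mathcal R(y)$ is closed in $(0,\infty)$, by Proposition 1 and a diagonal argument. Each $r\in\mathcal R(y)$ satisfies $|y(t)-y(s)|\le c|t-s|+2r$ for all $s,t$. So, if $\mathcal R(y)$ accumulates at zero, then $|\dot y|\le c$ and $\mathcal R(y)=(0,\infty)$.

It remains to realize a given closed set $A\subset\mathbb R$, contained in $(0,\infty)$, when $\bar v>c$. We construct tests that each eliminate one radius and spare all radii in $A$. In this subsection, $w=-\dot y$ and $\nu=z/|z|$.

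*Motion on the sphere.* Inside the ball $rB$ we have $\frac{d}{dt}|z|\ge\langle w,\nu\rangle-a$. Hence, as long as

$$\langle w,\nu\rangle\ge a+M/2,\tag{8}$$

a follower reaches the sphere within time $2r/M$ and cannot leave it. On the sphere, $|\xi|=\langle w+u,\nu\rangle$ a.e., so $\langle w,\nu\rangle\le c$ is necessary. Conversely, while $a\le\langle w,\nu\rangle\le c$, the feedback $u=-a\nu$ is admissible and keeps the follower on the sphere.

Let $w=ce$ with $|e|=1$, and let the angle $\theta=\angle(\nu,e)$ be small. The bound $|\xi|\le M$ limits the tangential part of $u$ to norm at most

$$\sqrt{a^2-(c\cos\theta-M)_+^2}=\kappa\theta+o(\theta),\qquad\kappa:=\sqrt{ac}<c .$$

The tangential part of $w$ has norm $c\sin\theta$ and points towards $e$. Therefore

$$(c-\kappa)\theta+o(\theta)\ \le\ -r\dot\theta\ \le\ (c+\kappa)\theta+o(\theta).\tag{9}$$

Both extreme rates are attained along the great circle towards $e$, by controls with normal component $-(c\cos\theta-M)_+$.

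*The test.* Fix a unit vector $e$ once and for all, and let $\rho\in(0,\infty)\setminus A$. Put $q=q(r)=2^{-\rho/r}$. The function $q(1-q)$ increases strictly to $1/4$ at $r=\rho$ and then decreases strictly. Since $A$ is closed, there is $\eta\in(0,1/4)$ such that $\eta-q(1-q)$ has a positive lower bound on $A$.

Choose unit vectors $b_1,\dots,b_N\perp e$ such that $\max_i\langle b,b_i\rangle>4\eta$ for every unit $b\perp e$. By compactness, this inequality has a uniform margin. Put $\beta=\sqrt{\bar v^2-c^2}$. For small $\varepsilon>0$, let $e'$ be a unit vector at angle $\varepsilon$ from $e$. The test has four stages:

1. $w=ce$, for a long time $T$;
2. $w=ce'$, for time $\rho\ln2/(c-\kappa)$;
3. $w=ce$, for time $\rho\ln2/(c+\kappa)$;
4. $w=(c-\beta\eta\varepsilon)e+\beta b_i$, for time $\varepsilon^2$, for each $i=1,\dots,N$ in turn.

Its speed is at most $\bar v$.

Consider a follower that ends stage 1 on the sphere, with $\angle(\nu,e)\le\varepsilon^2$. The following estimates are uniform for $r\ge\min(A\cup\{\rho\})>0$. They keep $\nu$ within $O(\varepsilon)$ of $e$, so (8) persists and the follower stays on the sphere.

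By (9), at the end of stage 2 we have $\angle(\nu,e')\le\varepsilon q+o(\varepsilon)$. Hence $\angle(\nu,e)\ge\varepsilon(1-q)-o(\varepsilon)$. By (9) again, the angle $\theta_*=\angle(\nu,e)$ at the end of stage 3 satisfies

$$\varepsilon q(1-q)-o(\varepsilon)\le\theta_*\le3\varepsilon.\tag{10}$$

The lower bound is attained, up to $o(\varepsilon)$, by using the slowest rate in stage 2 and the fastest in stage 3.

At that moment write $\nu=e\cos\theta_*+b\sin\theta_*$, with $b\perp e$ a unit vector. In stage 4, $\nu$ moves by $O(\varepsilon^2)$. So, throughout its $i$-th part,

$$\langle w,\nu\rangle=c+\beta\big(\theta_*\langle b,b_i\rangle-\eta\varepsilon\big)+O(\varepsilon^2).\tag{11}$$

Fix $\varepsilon$ small enough. For $r=\rho$, (10) makes (11) exceed $c$ for some $i$, so no such follower completes the test. For $r\in A$, the follower attaining the lower bound in (10) has (11) below $c$ for every $i$. It completes the test with $u=-a\nu$, and ends on the sphere with $\angle(\nu,e)\le\pi/2$.

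If $T$ is large, Proposition 2 and (8) show that every $\rho B$-follower ends stage 1 as assumed above. The test is then infeasible for $\rho$, from every initial point. By Proposition 1 it is infeasible on a neighborhood of $\rho$. This remains true if stage 1 is lengthened.

*Concatenation.* Countably many of these neighborhoods cover $(0,\infty)\setminus A$. Run the corresponding tests in an infinite sequence, each for time at least one. This eliminates every radius outside $A$.

For $r\in A$, start at $z=re$. Inductively, at the beginning of a test the follower is on the sphere with $\theta=\angle(\nu,e)\le\pi/2$. Also $r\theta\le D$, where $D$ is $\bar v+c$ times the elapsed time. In stage 1 use $u=-ae$. Then $|\xi|=M\cos\theta$ and $r\dot\theta=-M\sin\theta\le-M\theta/2$. So the stage ends with

$$\theta\le\frac Dr\exp\Big(-\frac{MT}{2r}\Big)\le\frac{2D}{MT}.$$

This bound does not depend on $r$. Lengthen stage 1 until it is at most $\varepsilon^2$. Then every $r\in A$ completes every test, and $\mathcal R(y)=A$. This proves Theorem 2.4. ∎

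### 3.8 Proofs of the Corollaries

*Corollary 2.5.* Put $L=K+D$, so that $C=D$. If $K\preceq L$, Proposition 3 says that $d=\mathfrak p_K[\omega]-\mathfrak p_L[\omega]$ solves (1) in $D$ with input $\xi=\frac{d}{dt}\mathfrak p_K[\omega]$. This is the claimed identity.

Conversely, the identity and the bound $|\xi|\le|w|$ for (1) in $D$ give $|\xi'|\le|\xi|$ for every input. Any initial point of $K$ is reached from $0$ by a preliminary straight input. So statement 1 of Theorem 2.2 holds, for instance with $U=B$ and $M=1$, and $K\preceq L$. ∎

*Corollary 2.6.* Apply Theorem 2.2 with control set $U_0=f(0,U)$. We obtain a path $y$ that is $K$-feasible but not $L$-feasible for $U_0$. Fix a ball $\Omega$ containing all the sets $K+y(t)$ and $L+y(t)$. Let $\eta_\varepsilon$ be the largest Hausdorff distance between $f(x,U)$ and $U_0$ for $x\in\varepsilon\Omega$. Then $\eta_\varepsilon\to0$, so $\alpha=1-\eta_\varepsilon/\delta\in(0,1]$ for small $\varepsilon$. For $x\in\varepsilon\Omega$,

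$$\alpha U_0+\eta_\varepsilon B\subset U_0\subset f(x,U)+\eta_\varepsilon B .$$

Comparing support functions gives $\alpha U_0\subset f(x,U)$. Rescaling a $K$-follower of $y$, and selecting a measurable control by Filippov's lemma, shows that $y_\varepsilon(t)=\varepsilon y(\alpha t/\varepsilon)$ is $\varepsilon K$-feasible.

Suppose that $y_\varepsilon$ were $\varepsilon L$-feasible along a sequence $\varepsilon\to0$. Scaling back and applying Proposition 1 would give an $L$-follower of $y$ for $U_0$, a contradiction. ∎

## 4. CONCLUSION

With a truncated normal cone, inclusion of moving sets does not order the control problems. Under H1–H2, the order that does is $\preceq$, and it is independent of $M$ and $U$. For balls under H3, more room costs at most the factor $1+M/(a+M)$ in time, although the set of radii feasible for a fixed infinite path can be as irregular as a Cantor set.

Two questions remain open. For general bodies, our counterexamples to statements 2 and 3 of Theorem 2.2 use fast leaders. We do not know whether, under H3, every speed limit above $a+M$ suffices for statement 2, as it does for balls. Also, our results on time concern prescribed routes. When the leader chooses the route inside a room, the size of the set also changes the available space and the target, and that combined effect is not treated here.

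## REFERENCES

Brokate, M. and Christof, C. (2025). Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. arXiv:2503.17740.

Burdzy, K., Kang, W., and Ramanan, K. (2009). The Skorokhod problem in a time-dependent interval. *Stochastic Processes and their Applications*, 119, 428–452.

Cao, T.H., Khalil, N.T., Mordukhovich, B.S., Nguyen, D., and Lobo Pereira, F. (2021). Crowd motion paradigm modeled by a bilevel sweeping control problem. arXiv:2104.09673.

Coxeter, H.S.M. (1934). Discrete groups generated by reflections. *Annals of Mathematics*, 35, 588–621.

Kella, O. and Whitt, W. (1996). Stability and structural properties of stochastic storage networks. *Journal of Applied Probability*, 33, 1169–1180.

Khalil, N.T. and Lobo Pereira, F. (2019). A framework for the control of bilevel sweeping processes. In *IEEE 58th Conference on Decision and Control*, 6175–6180.

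Khalil, N.T. and Lobo Pereira, F. (2020). Necessary conditions of optimality for a time-optimal bi-level sweeping control problem. In *Preprints of the 21st IFAC World Congress*, Berlin.

Krejčí, P. (1996). *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*. Gakkōtosho, Tokyo.

Krejčí, P. and Recupero, V. (2014). Comparing BV solutions of rate independent processes. *Journal of Convex Analysis*, 21, 121–146.

Lobo Pereira, F. and Khalil, N.T. (2021). A maximum principle for a time-optimal bilevel sweeping control problem. arXiv:2109.08457.

Moreau, J.J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26, 347–374.

Ramasubramanian, S. (2000). A subsidy-surplus model and the Skorokhod problem in an orthant. *Mathematics of Operations Research*, 25, 509–538.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.
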